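# On Incentivized Exploration with Bounded Depth of Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chakarov, Cohen and Srebro [2026], each agent avoids dominated actions, assumes that her predecessors did so, assumes that they assumed so, and so on. We ask how many levels of this recursion exploration needs. Under full information, with $k$ independent explorable actions, one level suffices for bounded regret and further levels buy speed. We characterize the optimal exploration time at every depth $d$ up to a factor $O(k\log(d+1))$. On simple instances the optimal regret is $e^{\Theta(k/d)}$ for fixed $d$, and is polynomial exactly when $d=\Omega(k/\log k)$. Under external information, depth determines what can be learned at all. For two actions and signals about the initially preferred one, we find the exact optimal per-round regret at every depth. It can be positive at all finite depths and zero at unbounded depth.

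## 1 Introduction

A recommendation platform learns only from what its users agree to try. Each user (agent) acts once and cares about her own reward, whereas the platform (principal) cares about the total. Kremer et al. [2014] showed that the principal can induce exploration without payments, by controlling what agents hear about the past.

Chakarov et al. [2026] replace the usual assumption of obedience with **Pareto-optimal (PO)** behavior, under which an agent may take any undominated action. This asks little of an agent's choice, but a great deal of her beliefs. Dominance for agent $t$ is evaluated against PO behavior of her predecessors, so the definition unwinds through $t$ levels.

Fast exploration uses these levels. Suppose an app suggests an unfamiliar restaurant. A diner goes because an earlier diner may have tried it and liked it. She must therefore believe that the earlier diner would have accepted the same suggestion, which he would only do if he believed this of someone before him. Experiments suggest that many people carry out only a few such steps [Nagel, 1995, Kneeland, 2015].

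We therefore cut the recursion at depth $d$. An agent of depth one need not assume anything about her predecessors, and an agent of depth $d$ trusts that they have depth at least $d-1$. We show that depth has two distinct effects. With full information, it acts like a budget of $d$ batches of exploration, which is renewed for each action. With external information, it limits how far exploration can spread.

### 1.1 Our Contributions

- **A hierarchy below Pareto-optimality.** We define nested classes of behavior policies that interpolate between arbitrary behavior and PO behavior (Section 4).
- **Exploration time at every depth.** Under full information, we characterize the optimal exploration time by a static optimization problem that involves no agents (Theorem 1). We also give explicit upper and lower bounds (Theorem 2).
- **Polynomial regret needs almost linear depth.** For one newcomer competing with $k-1$ identically distributed incumbents, we find the exact exponential growth rate at every fixed depth, and the depth needed for polynomial regret (Corollary 1).
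- **A strict hierarchy under external information.** For two actions, we give an exact formula for the per-round regret, attained by one policy at all depths simultaneously (Theorem 3). Every level can be the first one that permits sublinear regret (Corollary 2).

**Table 1.** Optimal performance on the examples of Section 2, for fixed $d$.

| Instance | Information | Quantity | Depth 1 | Depth $d$ | PO |
|---|---|---|---|---|---|
| Example 1 | Full | Exploration time | $\Theta(K)$ | $\Theta(K^{1/d})$ | $\Theta(\log K)$ |
| Example 2 | Full | Regret | $e^{\Theta(k)}$ | $e^{\Theta(k/d)}$ | $O(k)$ |
| Example 3 | External | Regret per round | $0.018$ | $0.072\cdot4^{-d}$ | $0$ |

### 1.2 Related Work

Kremer et al. [2014] found the optimal Bayesian incentive-compatible (BIC) policy for two deterministic actions. Cohen and Mansour [2019] did so for many actions with restricted supports. Mansour et al. [2020, 2022] hide exploration at a random position in a block of rounds, a device we also use. Our treatment of ties adapts an idea of Chakarov et al. [2026]: an action can become dominant merely because a predecessor might have tried it.

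The closest quantitative work is Sellke and Slivkins [2021]. They show that exploration compounds over time, characterize the BIC sample complexity for Bernoulli rewards up to a polynomial (for priors of constant variance), and prove a polynomial-versus-exponential dichotomy in $k$. Our ladders build on their compounding idea, and the depth-independent term in Theorem 2 corresponds to their exponential case. All these works place no bound on depth. Our lower bounds extend to Bernoulli rewards, and show that polynomial sample complexity can require depth $\Omega(k/\log k)$ whatever the policy.

Ramalingam et al. [2026] note that BIC can be read as iterated elimination of dominated strategies, and go on to study approximate equilibria. Immorlica et al. [2020] reduce the reasoning required of agents by disclosing subhistories under a frequentist behavioral assumption. Their "levels" are layers of disclosure rather than orders of belief.

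Bounded depth has been studied in static mechanism and information design [de Clippel et al., 2019, Mathevet et al., 2020]. The overlapping signals in Example 3 follow the electronic mail game of Rubinstein [1989]. Limits on the number of batches, without incentives, are studied by Perchet et al. [2016]. We know of no earlier bounds on exploration in terms of depth of reasoning.

## 2 Classic Exploration and Its Chain of Trust

A recommendation is BIC if it maximizes the agent's expected reward *given that all earlier agents complied*. The following instance shows how much this condition contributes.

**Example 1.** Let $R_1=0$ with probability $p<1/3$ and $R_1=1/2$ otherwise, and let $R_2\sim\mathrm{Bern}(1/3)$. Assume that $K=(1-p)/(2p)$ is not an integer.

At first, the only reason to accept action 2 is the rare event $R_1=0$. This pays for exploring a $1/K$ fraction of the event $R_1=1/2$ per round. Later, action 2 may also be recommended because it was tried and found good, and the explored fraction can double every round. An agent who doubts her predecessors cannot count on this second reason.

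With many actions, rare events arise even when no individual prior is extreme.

**Example 2.** Let $R_1,\dots,R_{k-1}\sim\mathcal U[0,1/2]$ and $R_k\sim\mathrm{Bern}(1/8)$.

Finally, external information can prevent the principal from pooling distant reward values. We use the running rewards of Chakarov et al. [2026] with a different signal.

**Example 3.** Let $R_1\sim\mathcal U[0,1]$ and $R_2\sim\mathrm{Bern}(0.4)$. Put $c_{-1}=0$ and $c_i=1-0.6\cdot2^{-i}$ for $i\ge0$. If $R_1\in[c_{i-1},c_i)$, each agent after the first privately hears an independent rating, uniform on $\{i,i+1\}$.

## 3 Model

**Rewards.** There are $k\ge2$ actions. Their rewards $R_a\in[0,1]$ are drawn once, independently, from a common prior. We order the means as $\mu_1\ge\dots\ge\mu_k$ and write $u_a=\operatorname{ess\,sup}R_a$.

**Principal Policies.** In round $t$, the principal sends agent $t$ a message $\sigma_t$ from a countable set. Her publicly known policy $\pi$ computes it from the past action-reward pairs and a private random seed. As in Cohen and Mansour [2019], the seed may be reused across rounds. This includes the round-by-round randomization of Chakarov et al. [2026].

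**Agent Behavior Policies.** Agent $t$ knows $t$ and sees $\sigma_t$ and a private signal $f_t$. Her behavior policy maps $(\sigma_t,f_t)$ to an action $a_t$. A *profile* $w$ specifies a behavior policy for every agent. Under *full information* there are no signals, and we omit $f$.

## 4 Notions of Bounded Reasoning

The *gain* of $a$ over $b$ at $(t,\sigma,f)$ under a profile $w$ is
$$G^w(a,b)=\mathbb E_w\big[(R_a-R_b)\mathbf 1\{\sigma_t=\sigma,\ f_t=f\}\big].$$
It depends on $w$ only through agents $1,\dots,t-1$. We say that $a$ *dominates* $b$ over a set $W$ of profiles if this gain is nonnegative for all $w\in W$ and positive for some. The gain has the sign of the corresponding conditional expectation, and profiles under which $(\sigma,f)$ has probability zero are ignored.

We describe behavior by *menus* $M_d(t,\sigma,f)\subseteq[k]$, and write $W_d$ for the profiles that always choose from $M_d$.

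**Definition 1 (Depth).** The menus are defined by recursion on $t$.

- $M_0(t,\sigma,f)=[k]$.
- For $1\le d<\infty$, $M_d(t,\sigma,f)$ consists of the actions that are undominated over $W_j$ for at least one integer $j\ge d-1$.
- $M_\infty(t,\sigma,f)$ consists of the actions that are undominated over $W_\infty$.

The last item is the definition of PO behavior. The set $W_d$ describes agents of depth *at least* $d$, so the population may mix different depths.

**Observation 1.** *For $d\ge1$:*

1. *The menus are nonempty, $M_{d-1}\supseteq M_d\supseteq M_\infty$, and $M_d(t,\cdot)=M_\infty(t,\cdot)$ when $d\ge t$.*
2. *If $M_d(t,\sigma,f)=\{a\}$, then $G^w(a,b)\ge0$ for all $b$ and all $w\in W_{d-1}$.*
3. *If $G^w(a,b)\ge0$ for all $w\in W_{d-1}$, strictly for some $w\in W_\infty$, then $b\notin M_d(t,\sigma,f)$.*

*Proof.* Dominance is a strict partial order on a finite set, so every dominated action is dominated by an undominated one. This gives nonemptiness and (2). The finite-depth menus are nested by definition. If $d\ge t$, then by induction on $t$, each $W_j$ with $j\ge d-1$ agrees with $W_\infty$ on the first $t-1$ agents. This gives the rest of (1). For (3), note that $W_\infty\subseteq W_j\subseteq W_{d-1}$ for every $j\ge d-1$. ∎

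**Regret and Exploration Time.** For $1\le d\le\infty$, let
$$\mathrm{Reg}^d_T(\pi)=\sup_{w\in W_d}\mathbb E_w\Big[T\max_aR_a-\sum_{t=1}^TR_{a_t}\Big],\qquad \mathrm{Reg}^d_*=\sup_T\inf_\pi\mathrm{Reg}^d_T(\pi).$$
Thus $\mathrm{Reg}^\infty_T$ is PO regret. The *exploration time* $N_d$ is the least $n$ for which some policy gets every action chosen within $n$ rounds, almost surely, under every $w\in W_d$. These quantities are nonincreasing in $d$.

**Observation 2.** *Under full information, $\mathrm{Reg}^d_*\le N_d$.*

*Proof.* After round $N_d$, announce the lowest-indexed optimal action $a^*$ if all rewards are known, and send a separate message otherwise. On announcement $a$, its gain over any $b$ is always nonnegative, and equals $\mathbb E[(R_a-R_b)\mathbf 1\{a^*=a\}]$ throughout $W_d$. If this is positive, Observation 1(3) excludes $b$. Otherwise choosing $b$ costs nothing. ∎

## 5 Connections between Depth and Exploration

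We state the results and sketch the main ideas here. The appendices contain full proofs.

### 5.1 Bayesian Full Information Setting

In this subsection we assume *pairwise non-dominance*, the explorability condition of Sellke and Slivkins [2021]:
$$\mathbb P[R_b<\mu_a]>0\quad\text{for all }a\ne b.$$
Example 1 can be solved exactly.

**Proposition 1.** *In Example 1, for $1\le d\le\infty$,*
$$N_d=1+\min\Big\{n:\ \sum_{i=1}^d\binom ni>K\Big\}.$$

The same sum solves the egg-dropping puzzle with $d$ eggs. For $K=10^6+\frac12$, the exploration times at depths $1,2,3,\infty$ are $1{,}000{,}002$, $1415$, $183$ and $21$.

For general priors, we describe batched exploration of a single action.

**Definition 2 (Ladder).** Fix an action $a$ and let $Y=(R_1,\dots,R_{a-1})$. A *ladder* of height $h$ consists of widths $n_1,\dots,n_h\ge0$ and $[0,1]$-valued functions $x_j(Y)$, $\alpha_j(Y)$, $\beta_j(Y,R_a)$ such that, with $x_0=0$,
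$$\mathbb E\big[(R_a-R_b)(x_j+n_j\alpha_j+n_jx_{j-1}\beta_j)\big]\ge0\qquad(1\le j\le h,\ b<a).\tag{1}$$
It is *complete* if $x_h\equiv1$, and its *length* is $\sum_j(1+n_j)$. Let $\Lambda_d(a)$ be the infimum length of a complete ladder of finite height at most $d$.

Batch $j$ explores $a$ with probability $x_j$. It pays for this with recommendations that do not use $R_a$ (the term $\alpha_j$), and with recommendations that use the previous batch's observation of $R_a$ (the term $x_{j-1}\beta_j$). For finite supports and fixed widths, existence is a linear program in the variables $x_j$, $\alpha_j$ and $x_{j-1}\beta_j$.

Let $H_h=\sum_{i=1}^h1/i$.

**Theorem 1.** *For $1\le d\le\infty$, the exploration time is finite and*
$$\frac{\max_a\Lambda_d(a)}{H_{\min\{d,N_d\}}}-1\ \le\ N_d\ \le\ 5\sum_a\Lambda_d(a).$$

*Proof sketch.* For the lower bound, consider at each depth a profile that avoids $a$ whenever it can. A message that forces $a$ at depth $j$ must be profitable against this profile at depth $j-1$. Summing these inequalities over time with binomial weights turns any policy into a ladder.

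For the upper bound, run the ladders in sequence. Naively their heights would add up, since an agent exploring action $a$ must trust the earlier stages. We avoid this by ending each stage with a test whose success is independent of the rewards under *every* profile. The principal continues only after success, so each new ladder starts again from depth one. ∎

To make the answer explicit, define
$$P_a(v)=\max\big\{\mathbb E\varphi(Y):\ 0\le\varphi\le1,\ \ \mathbb E[(v-R_b)\varphi(Y)]\ge0\text{ for all }b<a\big\}.$$
This is the largest probability of a randomized event given which every earlier action has mean at most $v$. The maximum exists by weak compactness. Put
$$S_d(a,\delta)=\max\big\{P_a(\mu_a+\delta)^{-1/d},\ P_a(u_a+\delta)^{-1}\big\},\qquad\kappa_a(\delta)=\mathbb E(R_a-u_a+\delta)^+.$$

**Theorem 2.** *For finite $d\ge1$ and $0<\delta\le1$,*
$$\frac\delta3\max_aS_d(a,\delta)\ \le\ N_d\ \le\ 10d\sum_a\frac{S_d(a,-\delta)}{\kappa_a(\delta)}.$$
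*The right side is finite for small $\delta$. In particular, depth one suffices for bounded regret.*

Exploration thus faces two obstacles. Action $a$ may rarely look attractive before it is tried, and depth takes the $d$-th root of this cost. It may also rarely look attractive even at its best value, and no depth removes that cost.

**Corollary 1.** *Let $R_1,\dots,R_{k-1}$ share a fixed distribution with mean $m$. Let $R_k$ have a fixed distribution with mean $\mu<m$ and essential supremum $u$. Write $I(v)=\sup_{\lambda\ge0}\{-\lambda v-\ln\mathbb Ee^{-\lambda R_1}\}$.*

1. *For every fixed finite $d$,*
$$\lim_{k\to\infty}\frac{\ln N_d}{k}=\max\Big\{\frac{I(\mu)}d,\ I(u)\Big\}.$$
2. *If $u>m$, there are $c,C>0$ such that $ce^{ck/d}\le N_d\le C(k+de^{Ck/d})$ for all $k$ and finite $d$. Hence $N_\infty=\Theta(k)$, and $N_d$ is polynomial in $k$ if and only if $d=\Omega(k/\log k)$.*
3. *If $u>u_1$, as in Example 2, then the limit in (1) and the threshold $d=\Omega(k/\log k)$ also hold for $\mathrm{Reg}^d_*$.*

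**Remark 1.** The lower bounds also hold when choosing $a$ returns a fresh $\mathrm{Bern}(R_a)$ sample. A principal who observes $R_a$ can simulate these samples with her seed, and all gains are unchanged.

### 5.2 Bayesian External Information Setting

Now let $k=2$, $\mu_1>\mu_2$ and $\mathbb P[R_1=\mu_2]=0$. Agent 1 has no signal. Later agents receive signals from a countable set, independently given the rewards, with $\mathbb P[f_t=f\mid R_1,R_2]=\lambda_f(R_1)$.

Let $D_f=\{v<u_2:\lambda_f(v)>0\}$. Starting from $V_0=[0,\mu_2)$, define
$$F_j=\{f:\mathbb P[R_1\in D_f\cap V_{j-1}]>0\},\qquad V_j=V_{j-1}\cup\bigcup_{f\in F_j}D_f.$$
Let $F_\infty$ and $V_\infty$ be the unions over $j$. Informally, $V_j$ contains the values of $R_1$ that are linked to a value below $\mu_2$ by at most $j$ overlapping signals. Put
$$\rho_d=\mathbb E\big[(R_2-R_1)^+\mathbf 1\{R_1\notin V_d\}\big].$$

**Theorem 3.** *For $1\le d\le\infty$, every policy has $\mathrm{Reg}^d_T\ge\rho_dT$. A single policy, depending only on $\mu_2$, has $\mathrm{Reg}^d_T=\rho_dT+o(T)$ for every $d$ and every such signal structure.*

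*Proof sketch.* An agent accepts exploration only if her signal is consistent with a value of $R_1$ at which the recommendation is known to be profitable. Above $\mu_2$, this requires her to trust that exploration has already reached that value. Each additional signal in the chain therefore costs one level. ∎

**Corollary 2.** *In Example 3, $\rho_d=0.072\cdot4^{-d}$. Regret is therefore linear at every finite depth, while PO regret can be sublinear. Moreover, for every $m\ge1$ there is an instance with finitely many signals in which sublinear regret is achievable if and only if $d\ge m$.*

*Proof.* Induction gives $V_d=[0,c_d)$, so $\rho_d=\int_{c_d}^10.4(1-v)\,dv=0.2(1-c_d)^2$ and $\rho_\infty=0$. For the second claim, use the cut points $c_i=0.4+0.6i/m$ for $0\le i\le m$. ∎

## 6 Discussion and Future Work

Under full information, the principal can make exploration a dominant choice that relies on no belief about other agents, but this can cost exponential regret. Under external information, no finite amount of mutual trust need be enough for sublinear regret.

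Several questions remain. Theorem 1 leaves a gap of order $k\log(d+1)$. It characterizes exploration time, and regret can be smaller when the hard actions are rarely optimal. Theorem 3 concerns two actions, and with more actions the principal may also learn about signals from agents' choices. Finally, Definition 1 extends directly to a collection of priors, where we do not know the effect of depth.

## A Proofs from Section 5.1

### A.1 From Policies to Ladders

Fix a policy and an action $a$. Let $A_j(t)=\{\sigma:M_j(t,\sigma)=\{a\}\}$ be the set of messages that force $a$ at depth $j$. These sets increase with $j$, and $A_0(t)=\emptyset$.

**Lemma 1.** *For finite $h$, there are profiles $w_j\in W_j$, $0\le j\le h$, with the following properties. Run them on the same rewards and seed. Let $\sigma^j_t$ be the messages in run $j$, and let $\tau_j=\inf\{t:\sigma^0_t\in A_j(t)\}$.*

1. *Run $j$ first chooses $a$ at time $\tau_j$, and $\sigma^j_t=\sigma^0_t$ for $t\le\tau_j$. Also $\tau_h\le\dots\le\tau_0=\infty$.*
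2. *Run 0 and all the $\tau_j$ are functions of the seed and $(R_b)_{b\ne a}$.*
3. *For $j\ge1$ and all $t,b$, we have $\mathbb E[(R_a-R_b)\mathbf 1\{\sigma^{j-1}_t\in A_j(t)\}]\ge0$.*

*Proof.* Let $w_h$ choose from $M_h$, avoiding $a$ whenever possible. Given $w_j$, let $w_{j-1}$ copy it wherever it avoids $a$. This is allowed because $M_j\subseteq M_{j-1}$. Elsewhere, let $w_{j-1}$ choose from $M_{j-1}$, avoiding $a$ whenever possible.

Then $w_j$ chooses $a$ exactly on $A_j(t)$, and agrees with $w_0$ on all other messages. This proves (1). Run 0 never chooses $a$, which proves (2). For (3), apply Observation 1(2) to $w_{j-1}$ and sum over $\sigma\in A_j(t)$. ∎

**Lemma 2.** *Let $1\le h\le n$. There is a ladder for $a$ of height $h$ with*
$$1+n_j=\frac{n+1}{h-j+1},\qquad x_h=\mathbb P[\tau_h\le n\mid Y].$$

*Proof.* For $0\le j\le h$, define
$$\omega_j(t)=\binom{n-t}{h-j}\Big/\binom n{h-j}\qquad(0\le t\le n),$$
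and $\omega_j(t)=0$ for $t>n$, including $t=\infty$. Then $0\le\omega_j\le1$, $\omega_j(0)=1$ and $\omega_h(t)=\mathbf 1\{t\le n\}$. The identities $\sum_{s=0}^{\ell-1}\binom si=\binom{\ell}{i+1}$ and $\binom n{h-j+1}=n_j\binom n{h-j}$ give
$$\sum_{t>r}\omega_j(t)=n_j\,\omega_{j-1}(r)\qquad(r\ge0,\ j\ge1).\tag{2}$$

Put $Z_j=\sum_{t\ge1}\omega_j(t)\mathbf 1\{\sigma^{j-1}_t\in A_j(t)\}$. By Lemma 1(3), $\mathbb E[(R_a-R_b)Z_j]\ge0$. By Lemma 1(1), the indicator first equals one at $t=\tau_j$. Hence
$$Z_j=\omega_j(\tau_j)+Z'_j+Z''_j,$$
where $Z'_j$ collects the terms with $\tau_j<t\le\tau_{j-1}$, and $Z''_j$ those with $t>\tau_{j-1}$. The variable $Z'_j$ is determined by run 0. By (2),
$$0\le Z'_j\le n_j,\qquad0\le Z''_j\le n_j\,\omega_{j-1}(\tau_{j-1}).$$

Let $x_j=\mathbb E[\omega_j(\tau_j)\mid Y]$, so that $x_0=0$. By Lemma 1(2) and independence of the rewards, the conditional expectations of the three terms given $(Y,R_a)$ have the forms $x_j(Y)$, $n_j\alpha_j(Y)$ and $n_jx_{j-1}(Y)\beta_j(Y,R_a)$, with $\alpha_j,\beta_j\in[0,1]$. This proves (1). ∎

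When $h=\min\{d,n\}$, Observation 1(1) shows that $w_h$ agrees with a member of $W_d$ on the first $n$ rounds. We use this fact repeatedly below.

### A.2 Proof of Proposition 1

**Lower bound.** Let $d$ be finite. Apply Lemma 1 with $a=2$ and $h=d$, and put $y_{j,t}=\mathbb P[\tau_j\le t+1\mid R_1=1/2]$. We have $y_{0,t}=0$. Since $\mu_1>\mu_2$, Lemma 1(3) in round 1 gives $y_{j,0}=0$.

Now split the expectation in Lemma 1(3), in round $t+1$, into three events.

- The event $R_1=0$ contributes at most $p/3$.
- The event $\{R_1=1/2,\ \tau_{j-1}\le t\}$ is independent of $R_2$, so it contributes at most $(1-p)y_{j-1,t-1}/6$.
- On $\{R_1=1/2,\ \tau_{j-1}>t\}$ the message is $\sigma^0_{t+1}$, which does not depend on $R_2$. It lies in $A_j(t+1)$ whenever $\tau_j=t+1$. The contribution is at most $-(1-p)(y_{j,t}-y_{j,t-1})/6$.

Thus $y_{j,t}\le y_{j,t-1}+y_{j-1,t-1}+1/K$. Pascal's rule gives $Ky_{d,n}\le\sum_{i=1}^d\binom ni$, and exploration within $n+1$ rounds requires $y_{d,n}=1$. For $d=\infty$, use depth $n+1$.

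**Upper bound.** Suppose $\sum_{j=1}^d\binom nj>K$, and choose $\theta\in(0,1)$ with $\sum_{j=1}^d\theta^j\binom nj=K$. Draw a pair $(J,U)$ with
$$\mathbb P[J=j,\ U=t]=\frac{\theta^j}K\binom{t-1}{j-1}\qquad(j\le d,\ t\le n).$$
Agent 1 receives the message *pass*. If she chooses action 2, everyone receives *pass*. Otherwise, agent $t+1$ receives message 1 when $R_1=0$. When $R_1=1/2$, she receives message $J$ if $t=U$, message $J+1$ if $t>U$ and $R_2=1$ has been observed, and *pass* otherwise.

Agent 1 chooses action 1 under every profile in $W_1$. Under profiles in which she does not, all numbered messages have zero gain. Under the remaining profiles, action 2 has gain $p(1-\theta)/3>0$ at message 1.

Message $j$, for $2\le j\le d$, is sent only when $t\ge j$. If earlier agents answer message $j-1$ with action 2, the gain of action 2 at message $j$ is
$$\frac{1-p}{6K}\big(\theta^{j-1}-\theta^j\big)\binom{t-1}{j-1}>0.$$
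By induction and Observation 1(3), message $j$ forces action 2 at depth $j$. Both actions are therefore explored by round $n+1$. ∎

### A.3 Proof of Theorem 1

**Lower bound.** Apply Lemma 2 to an optimal policy, with $n=N_d$ and $h=\min\{d,n\}$. The resulting ladder is complete and has length $(n+1)H_h$.

**Upper bound.** For each $a$, fix a complete ladder of height at most $d$. Such ladders are constructed in Section A.4. We make two adjustments that preserve (1).

First, round each width up to an integer $m_j$, scaling $\alpha_j$ and $\beta_j$ down accordingly. Second, wherever $\mathbb E[(R_a-\mu_a)\beta_j\mid Y]<0$, replace $\beta_j$ by $\mathbb E[\beta_j\mid Y]$. This can only increase the left side of (1).

Now $z_j=x_j+m_j\alpha_j+m_jx_{j-1}\beta_j$ satisfies $\mathbb E[(R_a-\mu_a)z_j]\ge0$. For $b>a$, the reward $R_b$ is independent of $z_j$ and $\mu_b\le\mu_a$. Together with (1), this gives
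$$\mathbb E[(R_a-R_b)z_j]\ge0\quad\text{for all }b\ne a.\tag{3}$$

**The policy.** There are two messages, *go* and *pass*. The rounds are divided in advance into stages $a=1,\dots,k$. A stage is *active* if all earlier stages succeeded, as defined below. An inactive stage sends only *pass*.

In an active stage $a$, the principal knows $Y$. Let $L=\{R_b<\mu_a\text{ for all }b<a\}$, which has positive probability. The stage opens with a *probe* round, in which *go* is sent exactly when $L$ holds.

The probe is followed by blocks $j=1,\dots,h$, where $h$ is the height of the ladder. Block $j$ has $2m_j+2$ rounds. The principal draws $\xi_j\sim\mathrm{Bern}(x_j(Y))$, with $\xi_0=0$, and assigns the following roles to these rounds in a uniformly random order.

| Role | Number | Rule for sending *go* |
|---|---|---|
| Test | $1$ | Send if $\xi_j=1$. |
| $\alpha$ | $m_j$ | Send with probability $\alpha_j(Y)$. |
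| $\beta$ | $m_j$ | If $\xi_{j-1}=1$ and the test agent of block $j-1$ chose $a$, send with probability $\beta_j(Y,R_a)$. |
| Tip | $1$ | Send if $L$ holds, unless the probe agent chose $a$ and $R_a<\mu_a$. |

In all other cases she sends *pass*. All draws use fresh randomness. The stage *succeeds* if it is active and the test agent of block $h$ chooses $a$.

**Activity is independent of the rewards.** Fix any profile $w\in W_0$. Since $x_h\equiv1$, the last test agent of an active stage always receives *go*. Her action therefore depends only on her position. Hence the event that stage $a$ is active is a function of the random orders used in earlier stages. It is independent of the rewards and of the randomness in stage $a$. Let $q_w$ be its probability.

**Incentives.** We show by induction on $a$ that stage $a$ succeeds surely under every $w\in W_d$. By the inductive hypothesis, $q_w=1$ on $W_\infty\subseteq W_d$.

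At the probe, the gain of $a$ over $b$ on *go* is $q_w\mathbb E[(R_a-R_b)\mathbf 1_L]\ge0$ for every $w$ and $b$. So $a$ is undominated there, and some $w^*\in W_\infty$ answers the probe's *go* with $a$.

Next we show, by induction on $j$, that *go* in block $j$ forces $a$ at depth $j$. Let $w\in W_{j-1}$. If $j>1$, all agents of block $j-1$ answer *go* with $a$. If $j=1$, the $\beta$ role never sends *go*. In either case, the gain of $a$ over $b$ on *go*, in any round of block $j$, equals
$$\frac{q_w}{2m_j+2}\Big(\mathbb E[(R_a-R_b)z_j]+\mathbb E[(R_a-R_b)\chi_w]\Big).$$
Here $\chi_w=\mathbf 1_L\mathbf 1\{R_a\ge\mu_a\}$ if $w$ answers the probe's *go* with $a$, and $\chi_w=\mathbf 1_L$ otherwise.

The first expectation is nonnegative by (3). For $b<a$, the second is positive by the definition of $L$. For $b>a$, it is nonnegative, and under $w^*$ it is at least $\mathbb P[L]\,\mathbb E(R_a-\mu_a)^+$. This is positive, because $\mathbb P[R_a<\mu_b]>0$ and $\mu_b\le\mu_a$ imply that $R_a$ is not constant.

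Observation 1(3) now gives $M_j(t,\textit{go})=\{a\}$ throughout block $j$. Since $h\le d$, the stage succeeds under every $w\in W_d$.

The stage takes $1+\sum_j(2m_j+2)\le5\sum_j(1+n_j)$ rounds. Summing over $a$ and taking infima over ladders completes the proof. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Take any policy and any $n\ge1$, and consider the ladder of Lemma 2 with $h=\min\{d,n\}$. Write $P=P_a(\mu_a+\delta)$ and $g_j=x_j+n_j\alpha_j\in[0,n+1]$. Since $g_j$ depends only on $Y$, inequality (1) gives
$$\mathbb E[(R_b-\mu_a)g_j]\le n\,\mathbb Ex_{j-1}\qquad(b<a).$$
If $\delta\,\mathbb Eg_j\ge n\,\mathbb Ex_{j-1}$, then $g_j/(n+1)$ is feasible in the definition of $P$. Therefore, in all cases,
$$\mathbb Ex_j\le\mathbb Eg_j\le(n+1)\max\{P,\ \mathbb Ex_{j-1}/\delta\}.$$
Iterating from $x_0=0$ yields
$$\mathbb P[\tau_h\le n]\le P\Big(\frac{n+1}\delta\Big)^d.\tag{4}$$
For an optimal policy and $n=N_d$, the left side is one. Hence $2n\ge n+1\ge\delta P^{-1/d}$.

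For the same ladder, $n_h=n$ and $x_h=1$. So $z=1+n\alpha_h+nx_{h-1}\beta_h$ lies in $[1,2n+1]$. Since $R_a\le u_a$, inequality (1) shows that $\mathbb E[z\mid Y]/(2n+1)$ is feasible for $P_a(u_a)$. Thus $P_a(u_a+\delta)\ge P_a(u_a)\ge1/(3n)$.

**Upper bound.** Fix $a$ and write $S=S_d(a,-\delta)$, which we may assume finite, and $\kappa=\kappa_a(\delta)\in(0,\delta]$. Let $\varphi$ and $\psi$ attain $p=P_a(\mu_a-\delta)$ and $p'=P_a(u_a-\delta)$. Take height $d$ and
$$n_j=S/\kappa,\qquad\alpha_j=\varphi,\qquad\beta_j=\mathbf 1\{R_a>u_a-\delta\}.$$
Let $x_j=\min\{1,S^jp/p'\}\,\psi$ for $1\le j<d$, and $x_d=1$.

For $b<a$, write $R_a-R_b=(R_a-u_a+\delta)+(u_a-\delta-R_b)$. Feasibility of $\varphi$ and $\psi$, together with independence, gives
$$\mathbb E[(R_a-R_b)\varphi]\ge\delta p,\qquad\mathbb E[(R_a-R_b)x_{j-1}\beta_j]\ge\kappa\,\mathbb Ex_{j-1}.$$
So the left side of (1) is at least $-\mathbb Ex_j+Sp+S\,\mathbb Ex_{j-1}$. For $j<d$ this is nonnegative because $\mathbb Ex_j=\min\{p',S^jp\}$ and $S\ge1$. For $j=d$ it is nonnegative because $Sp'\ge1$ and $S^dp\ge1$. Hence
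$$\Lambda_d(a)\le d(1+S/\kappa)\le2dS/\kappa,\tag{5}$$
and Theorem 1 gives the stated bound.

Finally, $p'\ge p\ge\prod_{b<a}\mathbb P[R_b\le\mu_a-\delta]$. By pairwise non-dominance, this is positive for small $\delta$. ∎

### A.5 Proof of Corollary 1

Let $\bar R$ be the average of $R_1,\dots,R_{k-1}$. If $\varphi$ is feasible for $P_k(v)$ and $\lambda\ge0$, Jensen's inequality gives
$$\big(\mathbb Ee^{-\lambda R_1}\big)^{k-1}\ge\mathbb E\big[\varphi\,e^{-\lambda(k-1)\bar R}\big]\ge e^{-\lambda(k-1)v}\,\mathbb E\varphi.$$
Conversely, $\mathbf 1\{\bar R\le v\}$ is feasible by symmetry. Therefore
$$\mathbb P[\bar R\le v]\le P_k(v)\le e^{-(k-1)I(v)}.\tag{6}$$
For $v>\operatorname{ess\,inf}R_1$, Cramér's theorem [Dembo and Zeitouni, 1998, Section 2.2] states that $k^{-1}\ln\mathbb P[\bar R\le v]\to-I(v)$. On this range, which contains $\mu$, the function $I$ is continuous, positive below $m$, and zero from $m$ onward.

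For $a<k$, the choice $x_1=1$, $n_1=0$ is a complete ladder of length one. Thus Theorem 1 and (5) give
$$N_d\le5(k-1)+10d\,S_d(k,-\delta)/\kappa_k(\delta).\tag{7}$$

**(1)** Substitute (6) into (7) and into the lower bound of Theorem 2. Let $k\to\infty$ and then $\delta\to0$.

**(2)** Fix $\delta>0$ such that $\mu+\delta<m\le u-\delta$ and $q=\mathbb P[R_1\le\mu-\delta]>0$. Then $P_k(u-\delta)=1$ and $P_k(\mu-\delta)\ge q^{k-1}$, so (7) gives the upper bound. The lower bound follows from Theorem 2, (6) and $I(\mu+\delta)>0$. For $d\ge k$, use $k\le N_d\le N_k=O(k)$.

**(3)** The upper bounds follow from Observation 2. For the lower bounds, let $P=P_k(\mu+\delta)$ and $n=\lfloor\delta P^{-1/d}/2\rfloor-1$. If $n\ge1$, then by (4), for every policy some profile in $W_d$ avoids action $k$ for $n$ rounds with probability at least $1/2$. By Lemma 1(2), this event is independent of $R_k$. Hence
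$$\mathrm{Reg}^d_*\ge\frac n2\,\mathbb E(R_k-u_1)^+,$$
which also holds trivially when $n<1$. The expectation is a positive constant and $I(u)=0$, so (6) gives both claims. ∎

## B Proof from Section 5.2

We prove Theorem 3, writing $\lambda_f$ for $\lambda_f(R_1)$.

**Lower bound.** Let $w_j\in W_j$ choose action 1 whenever it is in the menu. Run all these profiles on the same rewards, seed and signals. The messages $\sigma^0_t$ of run 0 do not depend on $R_2$.

We claim that run $j$ almost surely never chooses action 2 on the event $\{R_1<u_2,\ R_1\notin V_j\}$. This is clear for $j=0$. Assume it for $j-1$, and suppose that $M_j(t,\sigma,f)=\{2\}$ for some $t\ge2$ and $f\notin F_j$.

By Observation 1(2), $G^{w_{j-1}}(2,1)\ge0$ at $(t,\sigma,f)$. The event $R_1\ge u_2$ contributes at most zero to this gain. On $\{f_t=f,\ R_1<u_2\}$, we have $R_1\notin V_{j-1}$ almost surely. There, $R_1>\mu_2$ and run $j-1$ coincides with run 0, almost surely. The remaining contribution is therefore
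$$\mathbb E\big[(\mu_2-R_1)\mathbf 1\{\sigma^0_t=\sigma,\ f_t=f,\ R_1<u_2\}\big].$$
It is negative unless the indicated event is null, so that event must be null.

In run $j$, agent 1 almost surely chooses action 1, and the first agent to choose action 2 receives $\sigma^0_t$. Take a countable union of the null events above. On $R_1<u_2$, that agent's signal almost surely lies in $F_j$, and hence $R_1\in V_j$. This proves the claim.

Under $w_d$, every round thus has expected regret at least $\rho_d$. For $d=\infty$, Observation 1(1) gives $\mathrm{Reg}^\infty_T=\mathrm{Reg}^T_T\ge\rho_TT\ge\rho_\infty T$.

**The policy.** Agent 1 receives *pass*. If she chooses action 2, everyone receives *pass*. Otherwise, let $O_t$ be the event that $R_2$ was observed before round $t$. Put $\hat R_t=R_2$ on $O_t$, and $\hat R_t=\mu_2$ otherwise.

Let $\eta_t=1/i$ if $t=i^2$ with $i\ge2$, and $\eta_t=0$ otherwise. With probability $\eta_t$, the principal advises action 2. With the remaining probability, she advises action 2 if $\hat R_t>R_1$, and action 1 if not.

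**Gains.** Profiles in which agent 1 chooses action 2 lie outside $W_1$ and give zero gain at every advice, so we may disregard them. Under any other profile, $O_t$ is determined by $R_1$, the seed and the earlier signals. Thus $O_t$, $R_2$ and $f_t$ are independent given $R_1$. At signal $f$, the gains from following advice 2 and advice 1 are, respectively,
$$(1-\eta_t)\Gamma^+_{t,f}+\eta_t\,\mathbb E[(\mu_2-R_1)\lambda_f]\qquad\text{and}\qquad(1-\eta_t)\Gamma^-_{t,f},\tag{8}$$
where $\Gamma^\pm_{t,f}=\mathbb E_w[(\hat R_t-R_1)^\pm\lambda_f]$ and $x^-=\max\{-x,0\}$. Jensen's inequality and restriction to $O_t$ give
$$\Gamma^\pm_{t,f}\ge\max\Big\{\mathbb E\big[(\mu_2-R_1)^\pm\lambda_f\big],\ \mathbb E_w\big[\mathbf 1_{O_t}(R_2-R_1)^\pm\lambda_f\big]\Big\}.\tag{9}$$

**Exploration.** We show by induction on $j$ that for each $f\in F_j$ there are $\varepsilon_f>0$ and $t_f\ge2$ such that, for $t\ge t_f$,
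$$\Gamma^+_{t,f}\ge\varepsilon_f\ \text{ on }W_{j-1},\qquad M_j(t,2,f)=\{2\}.\tag{10}$$
After enlarging $t_f$, the second statement follows from the first, by (8), $\eta_t\to0$ and Observation 1(3). By nestedness, it suffices to treat the least $j$ with $f\in F_j$.

For $j=1$, the first term in (9) is positive. For $j>1$, some $f'\in F_{j-1}$ satisfies $\mathbb P[R_1\in D_f\cap D_{f'}]>0$. Fix a square $i^2\ge t_{f'}$. For $t>i^2$ and $w\in W_{j-1}$, the inductive hypothesis gives
$$\mathbb P_w[O_t\mid R_1,R_2]\ge\lambda_{f'}/i.\tag{11}$$
We may therefore take $\varepsilon_f=\mathbb E[(R_2-R_1)^+\lambda_f\lambda_{f'}]/i$. This is positive because $R_1<u_2$ on $D_f\cap D_{f'}$.

**Exploitation.** In a non-square round, both gains in (8) are nonnegative under every profile. For $f\in F_\infty$ and $t\ge t_f$, the gain at advice 2 is positive on $W_\infty$ by (10). So advice 2 is then followed at every depth $d\ge1$.

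Now consider advice 1 and any signal $f$. If $\mathbb E[(R_1-R_2)^+\lambda_f]=0$, rejecting the advice costs nothing. Otherwise, there are two cases.

- If $\mathbb P[\lambda_f>0,\ R_1>\mu_2]>0$, the first term of (9) makes $\Gamma^-_{t,f}$ positive.
- If not, then $f\in F_1$. Inequality (11) holds on $W_\infty$ with $f'=f$, and makes the second term of (9) positive for large $t$.

So for every $f$ we can choose $t_f$, enlarging it if already defined, such that in non-square rounds $t\ge t_f$ advice 1 is either followed or costless to reject.

**Regret.** Fix $w\in W_d$. The square rounds, together with the round in which action 2 is first chosen, cost at most $\sqrt T+1$. Consider any other round with $t\ge t_{f_t}$.

Outside $O_t$, the loss is $(R_2-R_1)^+$. On $O_t$, the advice is optimal, so a loss occurs only if advice 2 is rejected at a signal outside $F_\infty$. In that case $R_1\notin V_\infty$ almost surely, and the loss is again $(R_2-R_1)^+$. The expected regret under $w$ is therefore at most
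$$\rho_dT+\sqrt T+1+\sum_{t=2}^T\Big(\mathbb P[t_{f_t}>t]+\mathbb P_w[R_1\in V_d,\ O_t^c]\Big).$$

The first probability tends to zero because the distribution of $f_t$ does not depend on $t$. For the second, almost every value $v\in V_d$ of $R_1$ lies in $D_f$ for some $f\in F_d$. By (10),
$$\mathbb P_w[O_t^c\mid R_1=v]\le\prod_{i:\ t_f\le i^2<t}\Big(1-\frac{\lambda_f(v)}i\Big)\longrightarrow0.$$
This bound does not depend on $w$. By dominated convergence, the sum is $o(T)$ uniformly over $W_d$. ∎
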